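# Statistical Query Learning under Corrupted Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical query (SQ) algorithm tolerates a small error in every answer, but one wrong answer can ruin it. We ask what it costs to protect an arbitrary adaptive SQ algorithm against an adversary who replaces an $\varepsilon$-fraction of the answers, at times of its choosing, by arbitrary values. For an algorithm with $q$ queries of tolerance $\tau$, we first show that repeating queries fails once $\varepsilon\ge 4/q$, and that every method needs tolerance $O(\tau/\sqrt{1+\varepsilon q})$. We then give a deterministic simulation that matches this bound up to a constant factor. It makes $O(q\log(2+\varepsilon q))$ queries when $\varepsilon$ is below an absolute constant. A second simulation, with $O(q^2)$ queries, matches the bound for every fixed $\varepsilon<1/2$, and the threshold $1/2$ is optimal. As a consequence, we determine how much adaptive manipulation a locally private implementation of an SQ algorithm can withstand when each user speaks once.

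## 1. Introduction

In the statistical query model of Kearns [1], a learner sees its data distribution only through approximate expectations of bounded functions. The model covers gradient methods, moment methods and boosting. It is also a standard route to noise-tolerant [1, 2] and private [3] learning. These reductions need every answer to be accurate.

That requirement can fail when each query is answered by a fresh batch of data or users. An attacker who controls a small share of the reports can spend all of it on a few queries. The learner does not know which ones, and its later queries are built on the wrong answers. This raises two questions.

> *Q1. Can every SQ algorithm be made to survive a constant fraction of arbitrary answers?*
>
> *Q2. How much more accurate must the remaining answers be?*

**Contributions.** We answer Q1 positively and Q2 up to a constant factor.

- **Limits.** Repetition fails at $\varepsilon=4/q$, even with exact honest answers (Theorem 1). Any method needs tolerance $O(\tau/\sqrt{1+\varepsilon q})$, however many queries it makes (Theorem 2).
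- **Optimal tolerance with nearly linear cost.** Theorem 4 attains this tolerance with $O(q\log(2+\varepsilon q))$ queries for all $\varepsilon$ below an absolute constant. Neither bound depends on the domain.
- **Optimal fraction.** Theorem 5 attains it for every fixed $\varepsilon<1/2$.
- **Local privacy.** Corollary 1 raises the fraction of adaptively corrupted users that an $\alpha$-locally private implementation withstands from order $\alpha\tau/q$ to order $\alpha\tau/\sqrt q$, and shows that this is optimal.

**Related Work.** For a *fixed* batch of linear measurements, gross errors can be corrected by linear programming [4], also in the presence of small noise [5], and other decoders handle fractions approaching $1/2$ [6]. Kashin representations [7] were used in [8] to estimate mean vectors with bounded queries and no gross errors. Our Lemma 1 combines these two ideas. Oracles that are accurate on only most queries appear in lower bounds for adaptive data analysis [9]. Particular adaptive methods, such as clipped SGD, have been analysed under a corruption budget [10]. We know of no general simulation of adaptive SQ algorithms that tolerates more than the $O(1/q)$ fraction given by repetition.

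Interactive coding [11] protects adaptive protocols with discrete messages. We borrow the dyadic layout of the Evans–Klugerman–Schulman tree code (see [12]), one-step backtracking [13, 14], and distance amplification with expanders [15, 16]. These tools do not apply as they stand. An SQ oracle only takes expectations, so it cannot hash or encode its earlier answers. Moreover, its honest answers are inexact. A stored answer near the boundary of a consistency test then lets the adversary force a rewind *without lying*. Our main technical step removes this possibility at no asymptotic cost in tolerance.

## 2. Background and Problem Formulation

**SQ Model.** Let $D$ be an unknown distribution on a domain $X$, and write $D[F]=\mathbb E_{x\sim D}F(x)$. A query is a measurable function $\phi:X\to[-1,1]$. An answer $a$ is *$\tau$-valid* if $|a-D[\phi]|\le\tau$.

Let $\mathcal A$ be a deterministic algorithm that makes $q$ adaptive queries on every sequence of answers. Remark 1 treats randomized algorithms. A *$\tau$-valid transcript* of $\mathcal A$ is a sequence $(\phi_1,a_1,\dots,\phi_q,a_q)$ in which $\phi_i$ is the query that $\mathcal A$ makes after $a_1,\dots,a_{i-1}$, and every $a_i$ is $\tau$-valid. We call $\mathcal A$ a *$(q,\tau)$-algorithm* for a problem if its output is correct on every such transcript. By convention, $\mathcal A$ asks the zero function forever after its $q$-th query.

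**Attack Model.** A learner makes a fixed number $N$ of adaptive queries to a *$(\sigma,\varepsilon)$-adversary*. The adversary knows $D$ and the learner, and chooses each answer after seeing the query. An answer that is not $\sigma$-valid is a *lie*. The only restriction is that there are at most $\varepsilon N$ lies.

> **Problem 1.** Given $q,\tau,\varepsilon$, find the largest $\sigma$ for which every $(q,\tau)$-algorithm can be converted into a learner that solves the same problem against every $(\sigma,\varepsilon)$-adversary.

We write $\|\cdot\|$ for the Euclidean norm. For $v\in\mathbb R^n$ we also use the normalized norms $|v|_1=\frac1n\sum_i|v_i|$ and $|v|_2=(\frac1n\sum_iv_i^2)^{1/2}$. We ignore numerical precision.

## 3. Motivation

Both limits already hold for learning one relevant variable. Let $q\ge4$ and $0<\tau\le1/3$. Let $D_0$ be uniform on pairs $(x,y)\in\{\pm1\}^q\times\{\pm1\}$. For $i\in[q]$, let $D_i$ have density $1+3\tau yx_i$ with respect to $D_0$. The *dictator problem* is to identify $i$ when $D=D_i$. Asking $yx_1,\dots,yx_q$ and selecting the largest answer is a $(q,\tau)$-algorithm for it.

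> **Theorem 1.** Suppose $\varepsilon\ge4/q$. A learner that asks only the queries $yx_j$, in any order and with any repetitions, succeeds with probability at most $1/2$ for some $i$ and some $(0,\varepsilon)$-adversary.

*Proof.* We prove a bound for general $\sigma$. Say that $\phi$ *separates* $i$ if $|D_i[\phi]-D_0[\phi]|>\sigma$. Suppose each query separates at most $h$ indices. The adversary answers $D_0[\phi]$ whenever its budget permits, and answers truthfully otherwise.

Draw $i$ uniformly. Consider the reference run, with the same learner coins, in which every answer is $D_0[\phi]$. This run is independent of $i$. Let $Z_i$ count its queries that separate $i$, so that $\mathbb EZ_i\le hN/q$. If $Z_i\le\varepsilon N$, the real run equals the reference run. By Markov's inequality,
$$\Pr(\text{success})\le\frac1q+\frac{h}{\varepsilon q}.\tag{1}$$
Each query $yx_j$ separates one index, so we may take $h=1$. ∎

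A robust learner must therefore mix different queries. The next result shows that mixing has a price. Its proof uses the orthogonality argument of [17].

> **Theorem 2.** Suppose $\sigma\ge7\tau/\sqrt{1+\varepsilon q}$. Then no learner, with any number of queries, solves the dictator problem with worst-case probability above $1/2$. The same holds for $\sigma=0$ if the adversary may lie $\lceil N/2\rceil$ times.

*Proof.* The functions $yx_i$ are orthonormal under $D_0$. Bessel's inequality gives
$$\sum_i(D_i[\phi]-D_0[\phi])^2\le9\tau^2.$$
If $\varepsilon q\le4$, then $\sigma>3\tau$. No query separates any index, and the success probability for uniform $i$ is at most $1/q$. If $\varepsilon q>4$, then $h\le9\tau^2/\sigma^2\le\varepsilon q/4$, and (1) applies.

For the last claim, answer the first $\lfloor N/2\rfloor$ queries according to $D_1$ and the rest according to $D_2$. This behaviour is admissible under both distributions. ∎

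## 4. The Robust Simulation Algorithm

Our simulation is built from a robust way to estimate the mean of a vector. It rests on Kashin's theorem, in the form given by the volume-ratio proof.

> **Theorem 3** ([18, 19]). There is an absolute constant $\kappa\in(0,1)$ such that, for every $k\ge1$, a uniformly random $2k$-dimensional subspace $E\subset\mathbb R^{3k}$ has the following property with probability at least $1-2^{-3k}$:
> $$|v|_1\ge\kappa|v|_2\quad\text{for all }v\in E.\tag{2}$$

• **Vector Queries.** By a union bound, there is an orthogonal decomposition $\mathbb R^{3k}=E_1\oplus E_2\oplus E_3$ into $k$-dimensional spaces such that $V=E_1\oplus E_2$ and $E_1\oplus E_3$ both satisfy (2). Fix one for each $k$. Let $P$ be the orthogonal projection onto $E_1$, followed by a linear isometry from $(E_1,|\cdot|_2)$ to $(\mathbb R^k,\|\cdot\|)$. Set
$$\beta=\kappa^2/16,\qquad K=4/\kappa^2.$$

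For $\|u\|\le1$, let $\mathrm{Enc}(u)$ be the shortest $v\in V\cap[-1,1]^{3k}$ with $Pv=\kappa u$. For $y\in\mathbb R^{3k}$, let $\hat v(y)$ minimize $|y-v|_1$ over $v\in V$, and let $\mathrm{Dec}(y)=P\hat v(y)/\kappa$.

**Lemma 1.** *The map $\mathrm{Enc}$ is well defined. Let $F$ map $X$ into the unit ball of $\mathbb R^k$, and put $v=D[\mathrm{Enc}(F)]$. If $|y_i-v_i|\le\xi$ for all but at most a $\beta$-fraction of the coordinates, then*
$$|\hat v(y)-v|_2\le4\xi/\kappa\qquad\text{and}\qquad\|\mathrm{Dec}(y)-D[F]\|\le K\xi.$$

*Proof.* Given $u$, take $w\in E_1$ with $Pw=\kappa u$. For $z\in E_1\oplus E_3$, the normalized inner product satisfies $|\langle w,z\rangle|\le\kappa|z|_2\le|z|_1$. By the Hahn–Banach theorem, some $w'\in[-1,1]^{3k}$ defines the same functional on $E_1\oplus E_3$. Then $w'-w\in E_2$, so $w'\in V$ and $Pw'=\kappa u$. Thus $\mathrm{Enc}(u)$ exists.

Although $\mathrm{Enc}$ is nonlinear, taking expectations gives $v\in V$ and $Pv=\kappa D[F]$. Let $h=\hat v(y)-v$, and let $S$ be the set of exceptional coordinates. Cauchy–Schwarz and (2) give $|h1_S|_1\le\sqrt\beta\,|h|_2\le|h|_1/4$. By the optimality of $\hat v(y)$,
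$$0\ge|y-v-h|_1-|y-v|_1\ge|h1_{S^c}|_1-2\xi-|h1_S|_1\ge|h|_1/2-2\xi.$$
Hence $|h|_2\le|h|_1/\kappa\le4\xi/\kappa$. The second bound follows from $\|Ph\|\le|h|_2$. ∎

A *vector query* to $F$ asks the $3k$ coordinates of $\mathrm{Enc}(F(\cdot))$ and applies $\mathrm{Dec}$ to the answers.

• **The Simulation.** Let $\varepsilon_0=\beta^2/28$ and $0<\varepsilon\le\varepsilon_0$. Put
$$b=\min\{q,\lfloor\varepsilon_0/\varepsilon\rfloor\},\qquad m=\lceil q/b\rceil.$$
Let $T=2^\ell$ be the least power of two with $T\ge2m$. There are $2T$ rounds. Round $t$ simulates $b$ further queries $\phi_{t,1},\dots,\phi_{t,b}$ of $\mathcal A$ and commits answers $a_{t,1},\dots,a_{t,b}$. These pairs form *block* $t$. The current transcript, called the *path*, is a list of blocks.

**Auditing the History.** A dyadic interval of level $i\in\{0,\dots,\ell\}$ is a set $I=\{n2^i+1,\dots,(n+1)2^i\}\subset[2T]$ with $n$ an integer. Write $I^+=I+2^i$. If $I^+\subset[2T]$, we use the rounds of $I^+$ to re-estimate the queries made during $I$. For $j\in[b]$, define
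$$F_{I,j}=2^{-i/2}(\phi_{s,j})_{s\in I}.$$
Split the $3\cdot2^i$ coordinates of $\mathrm{Enc}(F_{I,j})$ into triples, one for each round of $I^+$. Let $\psi^i_{t,j}:X\to[-1,1]^3$ be the level-$i$ triple assigned to round $t$, or zero if there is none.

**Growing Thresholds.** Set
$$\sigma=\frac{\tau}{52K^2\sqrt T},\qquad\omega_i=\frac14\Big(\frac{2^i}{T}\Big)^{1/4},\qquad\rho_i=4K^2\sigma(2^iT)^{1/4}.$$
The new query and all the audits share one function
$$G_{t,j}=\big(\omega_0\phi_{t,j},\ \omega_0\psi^0_{t,j},\dots,\omega_\ell\psi^\ell_{t,j}\big)\tag{3}$$
of dimension $k=3\ell+4$. It maps into the unit ball, because
$$\omega_0^2+3\sum_i\omega_i^2\le\frac1{16}\Big(1+\frac3{1-2^{-1/2}}\Big)<1.$$
The exponent $1/4$ serves two purposes. The squared weights are summable, so sharing costs no logarithmic factor in tolerance. The radii $\rho_i$ grow geometrically, so an answer that passes one accurate audit passes the next.

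> **Algorithm 1.** Start with the empty path. For $t=1,\dots,2T$:
>
> 1. For $j=1,\dots,b$, let $\phi_{t,j}$ be the next query of $\mathcal A$ after the path and $a_{t,1},\dots,a_{t,j-1}$. Make a vector query to $G_{t,j}$ and divide out the weights in (3). Let $a_{t,j}$ be the first coordinate, and store the other coordinates.
> 2. Append block $t$ to the path.
> 3. For each dyadic $I$, of level $i$, such that $I^+$ ends at $t$:
>    - For each $j$, apply $2^{i/2}\mathrm{Dec}$ to the stored estimate of $D[\mathrm{Enc}(F_{I,j})]$. Call the result $(\hat\mu^i_{s,j})_{s\in I}$.
>    - If a block $s\in I$ on the path has $|a_{s,j}-\hat\mu^i_{s,j}|>12\rho_i$ for some $j$, delete it and all later blocks.
>
> Output the first $q$ query–answer pairs on the path.

> **Theorem 4 (Robust simulation).** There are absolute constants $c,C>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$. Against every $(\sigma,\varepsilon)$-adversary, Algorithm 1 outputs a $\tau$-valid transcript of $\mathcal A$. Its parameters satisfy
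> $$\sigma\ge\frac{c\,\tau}{\sqrt{1+\varepsilon q}},\qquad N\le Cq\log(2+\varepsilon q).$$

The proof is in Section 5.

**Discussion.** By Theorem 2, the tolerance is optimal up to a constant factor. The computational overhead is polynomial once the subspaces are fixed, since $\mathrm{Enc}$ is a convex quadratic program and $\mathrm{Dec}$ is a linear program. The subspaces depend on neither $\mathcal A$ nor $D$. Random ones work in all dimensions at once with probability at least $5/7$.

For an application, suppose $n$ users hold independent samples from $D$. Each sends one message through an $\alpha$-locally private randomizer, meaning that changing the sample changes the probability of any event by a factor of at most $e^\alpha$. The server chooses each randomizer after reading the earlier messages. An attacker sees each message and may replace up to $\eta n$ of them.

The standard implementation [3] assigns $n/q$ users to each query. An attacker who targets one query breaks it with $\eta=O(\alpha\tau/q)$.

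**Corollary 1.** *Let $0<\alpha\le1$. There is an absolute constant $c'>0$ such that every $(q,\tau)$-algorithm has an implementation in this model that withstands $\eta\le c'\alpha\tau/\sqrt q$ with probability $1-\delta$. It uses one bit from each of $O\big(q^2\log(2q)\log(2q/\delta)/(\alpha\tau)^2\big)$ users. If $\eta\ge12\alpha\tau/\sqrt q$, no protocol solves the dictator problem with worst-case probability above $1/2$.*

*Proof.* Run Algorithm 1 with $\varepsilon=\varepsilon_0$, and put $\theta=\tanh(\alpha/2)\ge\alpha/3$. Give each query $\phi$ to $B=\lceil8\ln(2N/\delta)/(\theta\sigma)^2\rceil$ fresh users. Each sends a sign with mean $\theta\phi(x)$, which is $\alpha$-private. Answer with their average divided by $\theta$.

By Hoeffding's inequality, with probability $1-\delta$ every batch gives a $\sigma/2$-valid answer before tampering. Creating a lie then takes more than $\theta\sigma B/4$ replacements. So $\eta\le\varepsilon_0\theta\sigma/4$ allows at most $\varepsilon_0N$ lies.

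The lower bound adapts the attacks on non-interactive protocols in [20, 21]. Let $Q(z\mid x,y)\in[e^{-\alpha},e^\alpha]$ be the density of a message relative to its law under $D_0$. The total variation distance between its laws under $D_i$ and $D_0$ is
$$\tfrac{3\tau}2\,\mathbb E_z\big|D_0[(Q(z\mid\cdot)-1)\,yx_i]\big|.$$
By Bessel's inequality, the average of this over $i$ is at most $3\tau(e^\alpha-1)/(2\sqrt q)\le3\alpha\tau/\sqrt q$.

The attacker uses a maximal coupling to give each message its law under $D_0$. Without a budget, this makes the transcript independent of a uniform $i$ and takes at most $3n\alpha\tau/\sqrt q$ replacements in expectation. The budget is therefore exceeded with probability at most $1/4$. The protocol succeeds with probability at most $1/4+1/q$. ∎

**Remark 1.** For a randomized $\mathcal A$, fix its coins first. Our simulations preserve any guarantee that holds against an oracle that knows those coins. If the coins must stay hidden, we obtain only a weaker bound. As in [22], round each answer to an independent, uniformly shifted grid of spacing $\tau$. With probability $1-\delta$, no expectation in the run with exact answers lies within $\delta\tau/(2q)$ of a rounding boundary. Every $\delta\tau/(2q)$-valid transcript then reproduces that run. This costs a further factor $2q/\delta$ in tolerance.

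## 5. Proof of Theorem 4

We show that every deletion occurs near an interval with many lies, and that such intervals cover few rounds.

Call a round *dirty* if more than a $\beta$-fraction of the answers in one of its vector queries are lies, and *clean* otherwise. Call a dyadic interval *bad* if more than a $\beta$-fraction of its rounds are dirty.

• **Bounding the Error of an Audit.**

**Lemma 2 (Accuracy).** *If round $s$ is clean, then $|a_{s,j}-D[\phi_{s,j}]|\le\rho_0$ for all $j$. If $I$ has level $i$ and $I^+\subset[2T]$ is not bad, then $|\hat\mu^i_{s,j}-D[\phi_{s,j}]|\le\rho_i$ for all $s\in I$ and all $j$.*

*Proof.* In a clean round, Lemma 1 shows that every vector query has error at most $K\sigma$. After dividing by the weights, the committed answers have error at most $K\sigma/\omega_0\le\rho_0$. The stored level-$i$ coordinates have error at most $K\sigma/\omega_i$.

If $I^+$ is not bad, the latter bound holds for all but at most a $\beta$-fraction of the coordinates of $D[\mathrm{Enc}(F_{I,j})]$. A second application of Lemma 1 bounds the error in $D[F_{I,j}]$ by $K^2\sigma/\omega_i$. Multiplying by $2^{i/2}$ gives $\rho_i$. ∎

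• **Bounding the Number of Deletions.**

**Lemma 3 (Witness).** *If a block $s\in I$ fails the audit of $I$, then $I\cup I^+$ contains a bad interval of length at least $|I\cup I^+|/4$.*

*Proof.* If $I^+$ is bad, we are done, so assume it is not.

Suppose $I=\{s\}$ has level $0$. If round $s$ were clean, Lemma 2 would give $|a_{s,j}-\hat\mu^0_{s,j}|\le2\rho_0$ for all $j$, and the block would pass. Hence $I$ is bad.

Now suppose $I$ has level $i\ge1$, and let $J$ be the half of $I$ containing $s$. The interval $J^+$ lies in $I\cup I^+$ and ends before $I^+$ does. Deleted blocks never return, so block $s$ passed the audit of $J$. If $J^+$ were not bad, Lemma 2 would give, for every $j$,
$$|a_{s,j}-\hat\mu^i_{s,j}|\le12\rho_{i-1}+\rho_{i-1}+\rho_i=(13\cdot2^{-1/4}+1)\rho_i<12\rho_i.$$
This contradicts the failure. Hence $J^+$ is bad. ∎

**Lemma 4 (Few deletions).** *The bad intervals cover at most $T/14$ rounds, and at most $T/2$ blocks are ever deleted.*

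*Proof.* There are $N=2Tb\cdot3k$ queries, and a dirty round contains more than $3\beta k$ lies. The number of dirty rounds is thus at most $2Tb\varepsilon/\beta\le\beta T/14$. The maximal bad intervals are disjoint, so their total length is at most $T/14$.

An audit of $I$ deletes only blocks with indices in $I\cup I^+$. If it deletes any, Lemma 3 shows that $I\cup I^+$ lies within distance $3|B|$ of some maximal bad interval $B$. These neighbourhoods have total length at most $7\cdot T/14=T/2$. ∎

*Proof of Theorem 4.* Deletions remove suffixes of the path. Hence the path is always a transcript of $\mathcal A$, with its blocks in increasing order of index.

By Lemma 4, at least $T/2\ge m$ of the blocks $1,\dots,T$ survive. So the first $m$ blocks of the final path have indices in $[T]$, and they contain at least $q$ pairs. They passed the level-$\ell$ audit of $[T]$, and $[T]^+$ is not bad by Lemma 4. By Lemma 2, each of their answers has error at most
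$$13\rho_\ell=52K^2\sigma\sqrt T=\tau.$$

Either $b=q$ and $m=1$, or $b\ge\varepsilon_0/(2\varepsilon)$. Thus $T<4m\le4+8\varepsilon q/\varepsilon_0$, which gives the bound on $\sigma$. Finally, $Tb<4mb\le8q$, so $N\le48q(3\ell+4)=O(q\log(2+\varepsilon q))$. ∎

## 6. Tackling Every Fraction below One Half

Near $\varepsilon=1/2$, a lie may cancel little more than one honest answer. The rewinds of Algorithm 1 are too long for this, so we backtrack one answer at a time.

> **Theorem 5.** For every $\varepsilon<1/2$ there are constants $c_\varepsilon,C_\varepsilon>0$ and a deterministic simulation with $N\le C_\varepsilon q^2$ and $\sigma\ge c_\varepsilon\tau/\sqrt q$ that outputs a $\tau$-valid transcript of $\mathcal A$ against every $(\sigma,\varepsilon)$-adversary. Its computational overhead is polynomial for fixed $\varepsilon$.

Together, Theorems 2, 4 and 5 solve Problem 1. For every fixed $\bar\varepsilon<1/2$, uniformly over $0<\varepsilon\le\bar\varepsilon$, $q\ge4$ and $\tau\le1/3$, the optimal tolerance is
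$$\Theta\big(\tau/\sqrt{1+\varepsilon q}\big).$$

Put $\gamma=(1-2\varepsilon)/10$ and $L=\lceil1/\gamma\rceil$. Constants in this section depend only on $\gamma$. We first build a vector query whose output can be wrong only if roughly half of its answers, or more, are lies.

**Lemma 5.** *There are a constant $K'$ and a procedure that estimates $D[F]$, for $F$ with values in the unit ball of $\mathbb R^k$, in passes of $n=O(k)$ queries. It never stops before pass $L$. After $p$ passes, let $S$ be the number of valid answers minus the number of lies, divided by $n$. Then:*

1. *If the procedure has not stopped, $S\le L+4\gamma p$.*
2. *If it stops at pass $p$, $S\le L+1+4\gamma p$.*
3. *If it stops at pass $p$ with error above $K'\sigma$, $S\le-L+4\gamma p$.*

*Proof.* **The code.** Take a $\Delta$-regular bipartite multigraph with $3k$ vertices on each side whose normalized second singular value $\lambda$ satisfies $\lambda^2\le\min\{\beta\gamma^2,\gamma\kappa^4/16\}$. Powers of constant-degree expanders give such graphs with constant $\Delta$ [23]. For any $[0,1]$-valued function on one side, at most a $\lambda^2/\zeta^2$ fraction of the vertices on the other side have a neighbourhood average that differs from its mean by $\zeta$ or more.

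For $v\in\mathbb R^{3k}$ and a right vertex with neighbours $i_1,\dots,i_\Delta$, form the polynomial $z\mapsto\frac1\Delta\sum_av_{i_a}z^{a-1}$. Let $\Gamma v\in\mathbb R^n$ list the values of all these polynomials at $\Delta'=\lceil\Delta/\gamma\rceil$ fixed distinct points of $[0,1]$. Then $\|\Gamma v\|_\infty\le\|v\|_\infty$ and $|\Gamma v|_2\le|v|_2$. Vandermonde matrices are invertible, so for some constant $\Lambda$:

$(*)$ If the polynomial of a right vertex has magnitude at most $\xi$ at $\Delta$ of the points, then $|v_i|\le\Lambda\xi$ for all its neighbours $i$.

Let $0\ne h\in V$. By (2) and Cauchy–Schwarz, at least a $\kappa^2/4$ fraction of the coordinates satisfy $|h_i|\ge\kappa|h|_2/2$. All but a $\gamma$-fraction of the right vertices have such a neighbour. By $(*)$,
$$\text{all but a }2\gamma\text{-fraction of the entries of }\Gamma h\text{ have magnitude at least }\frac{\kappa|h|_2}{2\Lambda}.\tag{4}$$

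**The procedure.** A pass asks all coordinates of $\Gamma\,\mathrm{Enc}(F)$. Their mean vector is $\Gamma v$, where $v=D[\mathrm{Enc}(F)]\in V$. After each pass, decode from all $pn$ answers as follows.

For each left vertex $i$, consider the answers belonging to its neighbours, counted with multiplicity. Choose $w\in\mathbb R^{3k}$ to maximize the number of them that lie within $\sigma$ of the corresponding entry of $\Gamma w$, and put $y_i=w_i$. This optimization has at most $\Delta^2$ relevant variables, so it takes polynomial time. Let $\hat v=\hat v(y)$.

Put $\sigma_1=\sigma+8\Lambda\sigma/(\kappa\sqrt\gamma)$. Say that an answer *agrees* if it is within $\sigma_1$ of the corresponding entry of $\Gamma\hat v$. Let $\chi$ be the fraction of answers that agree minus the fraction that do not. Stop and output $P\hat v/\kappa$ as soon as $p\chi\ge L$. Since $\chi\le1$, this requires $p\ge L$.

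**Analysis.** Let $f$ be the fraction of lies so far, so that $S=p(1-2f)$. If $f>1/2-2\gamma$, claim 1 is immediate. Otherwise, all but a $\beta$-fraction of the left vertices see a lie fraction of at most $1/2-\gamma$.

At such a vertex $i$, each of $\Gamma v$ and $\Gamma w$ is within $\sigma$ of at least a $(1/2+\gamma)$-fraction of the answers. They share a $2\gamma$-fraction. At some neighbour, the shared answers cover at least $2\gamma\Delta'\ge\Delta$ distinct points. Applying $(*)$ to $w-v$ gives $|y_i-v_i|\le2\Lambda\sigma$.

Lemma 1 now gives $|\Gamma(\hat v-v)|_2\le8\Lambda\sigma/\kappa$. By Chebyshev's inequality, at most an $(f+\gamma)$-fraction of the answers disagree. Thus $S\le p\chi+2\gamma p$, which proves claim 1. Claim 2 follows because one pass increases $S$ by at most $1$.

Define $K'$ by $K'\sigma=4\Lambda\sigma_1/\kappa^2$. If the output has error above $K'\sigma$, then $|\hat v-v|_2>4\Lambda\sigma_1/\kappa$. By (4), $\Gamma\hat v$ and $\Gamma v$ differ by more than $2\sigma_1$ on all but a $2\gamma$-fraction of the entries. At those entries, every agreeing answer is a lie. Hence $\chi\le2f-1+4\gamma$, and $S\le-p\chi+4\gamma p$. This proves claim 3. ∎

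*Proof of Theorem 5.* **The simulation.** Let $T=\lceil(q+1)/\gamma\rceil$. Choose a constant $H\ge2$ with $\big(\frac{H+1}{H-1}\big)^4\le1+\gamma$. Put
$$\sigma=\frac{\tau}{2(H+1)K'(qT)^{1/4}},\qquad w_d=\tfrac12(dq)^{-1/4},\qquad r_d=\frac{K'\sigma}{w_d}.$$
Thus $r_d$ is proportional to $d^{1/4}$, and $(H+1)r_T=\tau$.

Keep the transcript as a stack of query–answer pairs. Entries above position $q$ hold the zero query with answer $0$ and are never tested. An entry pushed in round $s$ has *age* $t-s$ in round $t$.

Each round calls Lemma 5 once, with $k=q+1$ and zero padding. The function $F$ has a coordinate $w_d\phi$ for each of the first $q$ entries, where $\phi$ is its query and $d$ its age. It also has a coordinate $w_1\phi$ for the next query of $\mathcal A$. The ages are distinct, so
$$\|F\|^2\le\frac{1+2\sqrt q}{4\sqrt q}<1.$$
Divide out the weights. *Flag* an entry of age $d$ if its stored answer differs from its new estimate by more than $Hr_d$. If any entry is flagged, pop the top of the stack. Otherwise, push the next query with its estimate.

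Stop after $LT$ passes in total, discard any unfinished round, and output the first $q$ entries. This uses $N=nLT=O(q^2)$ queries.

**Right rounds outnumber wrong rounds.** Call a completed round *right* if its vector estimate has error at most $K'\sigma$, and *wrong* otherwise. Let $R$ and $W$ count these rounds, so $R+W\le T$. Summing Lemma 5 over all calls gives
$$(1-2\varepsilon)LT\le R(L+1)-WL+L+4\gamma LT.$$
Since $1-2\varepsilon=10\gamma$ and $R/L\le\gamma T$,
$$R-W\ge5\gamma T-1.\tag{5}$$

In a right round, an entry of age $d$ is estimated within $r_d$. If its stored answer has error $e$, it is flagged when $e>(H+1)r_d$ and not flagged when $e\le(H-1)r_d$. An entry pushed in a right round has error at most $r_1$, so no right round flags it.

**Right rounds rarely undo each other.** Match each pop with the push of the entry it removes. Call a matched pair *wasted* if both rounds are right. We claim that at most $2\gamma T$ pairs are wasted.

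Let $U$ be the set of completed rounds that begin with some entry, of age $d$, whose error exceeds $(H+1)r_d$. Consider a wasted pair with push round $t$ and pop round $t'$. Round $t$ is right and pushes, so $t\notin U$.

An entry flagged in round $t'$ cannot be the one pushed in round $t$. It was therefore pushed in a round $s<t$, and it was not flagged in round $t$. Let $e$ be its error, and let $d_0\ge1$ be the least integer with $e\le(H+1)r_{d_0}$. Then $d_0\le t-s$ and $(H-1)r_{t'-s}<e\le(H+1)r_{d_0}$. By the choice of $H$,
$$s+d_0\le t<t'<s+(1+\gamma)d_0.$$
In particular $\gamma d_0>1$, so $d_0\ge2$.

The rounds $s+1,\dots,s+d_0-1$ all belong to $U$. Let $J$ be the maximal interval of $U$ containing them. Then $|J|\ge d_0/2$ and
$$0<t-\max J\le t+1-s-d_0<\gamma d_0\le2\gamma|J|.$$
Each maximal interval $J$ of $U$ thus accounts for at most $2\gamma|J|$ values of $t$. Summing over $J$ proves the claim.

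**The output is valid.** Every right round is matched with a wrong round, or belongs to a wasted pair, or pushes an entry that survives to the end. By (5), the number of the last kind is at least
$$R-W-4\gamma T\ge\gamma T-1\ge q.$$
The highest such entry therefore has position at least $q$. Its own error is at most $r_1\le\tau$. When it was pushed, a right round flagged none of the entries below it. Each of those entries has error at most $(H+1)r_T=\tau$. ∎

## 7. Conclusion

Every adaptive SQ algorithm can be protected against any fixed fraction of lies below $1/2$. For a $(q,\tau)$-algorithm, the optimal worst-case tolerance is $\Theta(\tau/\sqrt{1+\varepsilon q})$. Three questions remain. We do not know whether $O(q)$ queries suffice at this tolerance. We have not optimized the dependence on $1-2\varepsilon$. For randomized algorithms whose coins must stay hidden from the oracle, Remark 1 loses a further factor of $q$, which may be avoidable.
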